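\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xm}{x_{\mathrm{max}}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\YN}{\widehat{Y}}

\begin{document}

\begin{flushleft}
{\Large\bfseries Sharp patience thresholds for one autocratic firm to force collusion in Cournot oligopoly}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
An autocratic strategy in a repeated game fixes a linear relation between long-run payoffs, whatever the opponents do.
Such strategies exist in the Cournot oligopoly game, but in simulations a fair one failed to lead two independent opponents to collusion.
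We determine when one of $N$ firms can force collusion on forward-looking opponents by committing to a strategy.
Forcing means that collusion occurs in every round of every subgame-perfect equilibrium of the opponents, and that the outcomes of approximate equilibria converge to it.
We assume a common constant marginal cost, a log-concave price--cost margin, noiseless observation, and a known discount factor common to the opponents.
We find two explicit critical discount factors, one for strategies that react only to total output and one for unrestricted strategies.
For linear demand and equal shares of the monopoly output, they are $(N-1)^3/[(N-1)^3+2N^2]$ and $(N-1)^2/(N+1)^2$.
Above either value, a fair autocratic strategy in the corresponding class forces the monopoly outcome.
Below it, no strategy in that class does.
As $N$ grows, the first condition becomes the requirement that the present value of a firm's future profit exceed the deadweight loss of monopoly.

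\section*{Author summary}
Firms that meet repeatedly can sustain high prices, but they can also sustain many other outcomes.
Collusion is therefore usually thought to require coordination, which becomes harder as the number of firms grows.
We show, in a standard model of quantity competition, that commitment by one firm can replace this coordination when the other firms are patient enough.
The firm need only watch total output, and it can at the same time secure the long-run average profit of its opponents against arbitrary behavior.
We also calculate how much patience is needed, and how much less is needed when firm-level outputs can be used.

\section{Introduction}
\label{sec:introduction}
In the Cournot oligopoly game, several firms choose quantities of the same good, and the price falls with their total output.
When the game is repeated, patient firms can sustain the monopoly output by threatening to punish overproduction \cite{Fri1971,Abr1986}.
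This says that \emph{some} equilibrium is collusive.
Repetition of the one-shot equilibrium is another equilibrium, and the classical results give no reason for the firms to reach the first rather than the second.

Zero-determinant (ZD) strategies suggest that one player might settle the matter alone.
Press and Dyson showed that a player in the prisoner's dilemma can impose a linear relation between the two payoffs, and thereby make cooperation the opponent's best course \cite{PreDys2012}.
The idea has been extended to many players \cite{HWTN2014} and, under the name of autocratic strategies, to general action sets \cite{McAHau2016}.
The relations that can be enforced in finite games are now well understood \cite{DimMcA2025,Ued2026}.

Ueda, Yagi and Ichinose \cite{UYI2025} brought this theory to the Cournot game and asked whether one firm can lead the others to collusion.
They constructed a fair autocratic strategy, which always earns the average payoff of the opponents.
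In their simulations, one adaptive opponent learned to produce the collusive quantity, but two independent opponents did not.
They left markets with several opponents for future work.

With several opponents, a payoff relation does not determine behavior, because the opponents still play a repeated game among themselves.
A threat need not deter a firm that expects the others to trigger the punishment anyway.
Opponents can also punish each other for complying.
Earlier work on control by one player does not remove these possibilities.
The cooperation-enforcing strategies of Li and Hao for the public goods game make full cooperation the best outcome for every opponent, yet independent learners can fail to reach it \cite{LiHao2019}.
In repeated games with intervention, a committed device makes a target \emph{an} equilibrium at a lower discount factor \cite{XPS2011}.
Commitment to a pricing algorithm can induce high prices from a single optimizing rival \cite{ACKRZ2024}, where no coordination among rivals is needed.
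Eliminating all unwanted equilibria is the subject of implementation theory and of contracting with externalities \cite{Mas1999,Seg2003,Win2004}, but the designer there has messages or payments.
Our firm has only its own future output, which moves one price common to everyone.

We make two contributions.
First, we find the critical discount factor above which one firm, reacting only to total output, can make a collusive profile the outcome of \emph{every} equilibrium of its opponents, robustly to small optimization errors.
The result holds for any number of firms and any demand with a log-concave margin.
For equal shares, the forcing strategy is also a fair autocratic strategy.
Second, we find the critical discount factor for unrestricted strategies, which is strictly lower when there are at least three firms.
In a large market, the two thresholds for the monopoly outcome are governed by the deadweight-loss triangle and by the largest rectangle inside it.
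Throughout, the firm can commit, outputs are observed without noise, and the opponents have a known common discount factor.
We do not decide the case of equality at a threshold.

Section~\ref{sec:model} describes the game, and Section~\ref{sec:preliminaries} defines forcing and the quantities that govern it.
The theorems are stated in Section~\ref{sec:results}, evaluated in Section~\ref{sec:numerical}, and discussed in Section~\ref{sec:discussion}.
Section~\ref{sec:methods} contains all proofs.

\section{Model}
\label{sec:model}
There are $N\geq2$ firms.
Firm $0$ produces $x\in[0,\xm]$, and its $n:=N-1$ opponents produce $\bm y=(y_1,\dots,y_n)\in[0,\xm]^n$, with total $Y:=\sum_k y_k$.
At industry output $Q$ the price is $\max\{p(Q),0\}$, and the unit cost is $c>0$.
In terms of the \emph{margin} $m(Q):=\max\{p(Q),0\}-c$, the one-shot payoffs are
\begin{equation}
 s_0=x\,m(x+Y),\qquad s_k=y_k\,m(x+Y)\quad(k=1,\dots,n).
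\end{equation}
\begin{assumption}
\label{ass}
The function $p:[0,\infty)\to\mathbb R$ is continuously differentiable with $p'<0$.
There is $Q_0\in(0,\xm]$ with $p(Q_0)=c$, and $\log m$ is concave on $[0,Q_0)$.
\end{assumption}
This assumption is in force throughout.
It covers the linear model $p(Q)=a-bQ$ of \cite{UYI2025}, and its concavity condition holds for every concave or log-concave inverse demand.
At the point where $p=0$, if there is one, we set $m'=0$.

The game is repeated forever, and past outputs are public.
Firm $0$ commits to a strategy $\sigma$ known to the opponents.
A strategy may randomize and have arbitrary memory.
We call it \emph{aggregate} if it depends only on the past values of $(x,Y)$.
The two-point autocratic strategies of \cite{UYI2025} are aggregate.
To avoid questions of measurability, all lotteries used in the game have countable support.
By a history we always mean one consistent with $\sigma$.

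A \emph{behavior} of the opponents assigns to each history $H$ a lottery $\mu_H$ over $\bm y$.
It may correlate the opponents' outputs, but is independent of the current draw of firm $0$.
The opponents have a common discount factor $\delta\in(0,1)$.
Let $V_k(H)$ be the expected discounted sum of the payoffs of opponent $k$ from $H$ on, without normalization.
Then $|V_k|\leq K:=\max|s_k|/(1-\delta)$.
At $H$, the opponents face the one-shot game
\begin{equation}
 w_k^H(\bm y):=\E_{x\sim\sigma(H)}\left[s_k(x,\bm y)+\delta V_k(H,x,\bm y)\right].
\end{equation}
For a one-shot game $w$ and a lottery $\mu$, the \emph{regret} of opponent $k$ is
\begin{equation}
 \reg_k(w,\mu):=\sup_{\varphi}\E_\mu\left[w_k(\varphi(y_k),y_{-k})-w_k(\bm y)\right]\geq0,
\end{equation}
where $\varphi$ ranges over maps from $[0,\xm]$ to itself.

A behavior is an \emph{$\varepsilon$-equilibrium} against $\sigma$ if $\reg_k(w^H,\mu_H)\leq\varepsilon$ for all $k$ and $H$.
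It is an \emph{equilibrium} if this holds with $\varepsilon=0$.
Every pure or mixed subgame-perfect $\varepsilon$-equilibrium is an $\varepsilon$-equilibrium in this sense.
Conversely, a pure $\varepsilon$-equilibrium is a subgame-perfect $\varepsilon/(1-\delta)$-equilibrium.
Since an opponent can produce nothing, every $\varepsilon$-equilibrium has $\inf_H V_k\geq-\varepsilon+\delta\inf_H V_k$, and hence
\begin{equation}
 V_k(H)\geq-\frac{\varepsilon}{1-\delta}.
 \label{eq:IR}
\end{equation}

\section{Preliminaries}
\label{sec:preliminaries}
A \emph{target} is a profile in which firm $0$ produces $x^*>0$ and each opponent produces $y^*>0$.
We put $Y^*:=ny^*$ and call the target \emph{collusive} if
\begin{equation}
 m(x^*+Y^*)+Y^*m'(x^*+Y^*)\geq0.
 \label{eq:collusive}
\end{equation}
This says that the opponents produce no more than their joint best reply to $x^*$.
It implies that the margin is positive.
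The monopoly output $Q^{\mathrm M}$ satisfies $m(Q^{\mathrm M})+Q^{\mathrm M}m'(Q^{\mathrm M})=0$, so every target with $x^*+Y^*=Q^{\mathrm M}$ is collusive.

\begin{definition}
\label{def:force}
A strategy $\sigma$ \emph{forces} the target if $\varepsilon$-equilibria against $\sigma$ exist for every $\varepsilon>0$ and, for every round $t$,
\begin{equation}
 \lim_{\varepsilon\to0}\ \sup_{\varepsilon\text{-equilibria}}\E\Big[|x^{(t)}-x^*|+\sum_k|y_k^{(t)}-y^*|\Big]=0.
\end{equation}
\end{definition}
Against a forcing strategy, every exact equilibrium plays the target in every round with probability one.
We include approximate equilibria so that an unwanted outcome cannot be excluded merely because some supremum is not attained.

We also want firm $0$ to be protected against opponents who do not optimize.
Let $\chi:=x^*/y^*$ and
\begin{equation}
 B(x,Y):=s_0-\frac{\chi}{n}\sum_{k=1}^n s_k=\Big(x-\frac{\chi Y}{n}\Big)m(x+Y).
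\end{equation}
\begin{definition}
\label{def:guarantee}
A strategy \emph{guarantees the ratio $\chi$} if there is $\Delta<\infty$ such that, on every play and for every $T$, the sum $\sum_{t=1}^TB(x^{(t)},Y^{(t)})$ is at least $-\Delta$ and, when $\chi\leq1$, also at most $\Delta$.
\end{definition}
For $\chi\leq1$, such a strategy is autocratic in the sense of \cite[Definition~1]{Ued2026}, which allows arbitrary memory.
For $\chi=1$ it is \emph{fair}: in time average, firm $0$ earns the mean payoff of its opponents.
For $\chi>1$ we ask only for the lower bound, in line with the absence of two-point autocratic strategies with $\chi>1$ \cite[Theorem~3]{UYI2025}.

The thresholds will be expressed through the functions
\begin{equation}
 \pi_x(Y):=\frac{Y}{n}m(x+Y),\qquad
 \Phi_x(Y):=\pi_x(Y)+\Big(1-\frac1n\Big)\int_0^Ym(x+s)\,ds
\end{equation}
on $[0,n\xm]$.
The first is the profit of an opponent when $Y$ is shared equally.
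The second is the weighted average of profit and total surplus that a Cournot equilibrium is known to maximize \cite{BerVar1985,Sla1994}.
Define
\begin{align}
 G(x,Y)&:=\max_{Y'}\Phi_x(Y')-\Phi_x(Y),\\
 R(x,Y)&:=\max_{y'}\,y'\,m\Big(x+\frac{n-1}{n}Y+y'\Big)-\pi_x(Y).
\end{align}
Thus $R$ is the largest one-shot gain from a unilateral deviation.
At the target we write
\begin{equation}
 \pi^*:=\pi_{x^*}(Y^*),\qquad v^*:=\frac{\pi^*}{1-\delta},\qquad G^*:=G(x^*,Y^*),\qquad R^*:=R(x^*,Y^*).
\end{equation}
The game need not have an exact potential, but $\Phi_x$ bounds every gain from deviating at a symmetric profile.
\begin{proposition}
\label{prop:potential}
For $x,y,y'\in[0,\xm]$, put $Y=ny$ and $Y'=(n-1)y+y'$.
Then
\begin{equation}
 y'm(x+Y')-y\,m(x+Y)\leq\Phi_x(Y')-\Phi_x(Y).
 \label{eq:potential}
\end{equation}
In particular, $0\leq R\leq G$.
For a collusive target, $R^*=G^*$ if $N=2$, and $R^*<G^*$ if $N\geq3$.
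\end{proposition}
The proof is in Section~\ref{subsec:potential}.

\section{Theoretical results}
\label{sec:results}

\subsection{Strategies reacting to total output}
Our main result compares $G^*$ with $\delta v^*$, the present value of an opponent's future profit at the target.
\begin{theorem}
\label{thm:aggregate}
Let Assumption~\ref{ass} hold, let $N\geq2$ and $\delta\in(0,1)$, and fix a collusive target.
\begin{enumerate}
\item[(a)] If $\delta v^*>G^*$, there is a deterministic aggregate strategy that forces the target and guarantees the ratio $\chi=x^*/y^*$.
The opponents have a pure subgame-perfect equilibrium against it.
\item[(b)] If $\delta v^*<G^*$, no aggregate strategy forces the target, even with randomization and arbitrary memory, and even if no ratio is guaranteed.
\end{enumerate}
\end{theorem}
The proof occupies Sections~\ref{subsec:oneshot}--\ref{subsec:sufficiency}.

The strategy in (a) produces $x^*$ while keeping an account of a notional tax on total output.
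If the opponents really paid this tax, $y^*$ would be their only correlated equilibrium in each round.
Any departure of total output from $Y^*$ starts a clock.
When the clock runs out, firm $0$ settles the account through finitely many rounds of play, and then closes the market by holding the price at cost.
The deadline prevents the opponents from supporting other outcomes by threats of their own.
In equilibrium the clock never starts.

For (b), we show that against any aggregate strategy the opponents can act as if they jointly maximized $\Phi_x$ plus their common continuation value.
To keep that maximizer at $Y^*$, the future must be worth at least $G^*$.

\subsection{Unrestricted strategies}
The condition $\delta v^*\geq R^*$ is necessary for the target to be the outcome of even one equilibrium.
With firm-level data, its strict version already suffices for forcing.
\begin{theorem}
\label{thm:general}
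Let Assumption~\ref{ass} hold, let $N\geq2$ and $\delta\in(0,1)$, and fix a collusive target.
\begin{enumerate}
\item[(a)] If $\delta v^*>R^*$, there is a deterministic strategy that forces the target and guarantees the ratio $\chi=x^*/y^*$.
The opponents have a pure subgame-perfect equilibrium against it.
\item[(b)] If $\delta v^*<R^*$, no strategy forces the target.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{subsec:general}.
It makes simultaneous deviators compete for a prize through an integer game, a standard but artificial device of implementation theory \cite{Mas1999}.
Theorem~\ref{thm:aggregate} uses no such device.

\subsection{The monopoly outcome}
The critical discount factors in the two theorems are
\begin{equation}
 \delta_{\mathrm{agg}}:=\frac{G^*}{G^*+\pi^*},\qquad
 \delta_{\mathrm{all}}:=\frac{R^*}{R^*+\pi^*}.
\end{equation}
Both are below one for every collusive target.
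Hence, for any share strictly between $0$ and $1$, firm $0$ can force that share of the monopoly profit for itself by an aggregate strategy, provided that the opponents are patient enough.

\begin{corollary}
\label{cor:linear}
Let $p(Q)=a-bQ$, and let the target divide the monopoly output in the ratio $\chi:1:\dots:1$.
Then
\begin{equation}
 \frac{R^*}{\pi^*}=\frac{(N+\chi-2)^2}{4(N+\chi-1)},\qquad
 G^*=\frac{2(N-1)}{N}R^*.
\end{equation}
For equal shares,
\begin{equation}
 \delta_{\mathrm{agg}}=\frac{(N-1)^3}{(N-1)^3+2N^2},\qquad
 \delta_{\mathrm{all}}=\Big(\frac{N-1}{N+1}\Big)^2.
 \label{eq:linear}
\end{equation}
\end{corollary}

\begin{corollary}
\label{cor:large}
Fix $p$, $c$ and $\xm$ satisfying Assumption~\ref{ass}, and let the target divide $Q^{\mathrm M}$ equally.
As $N\to\infty$,
\begin{equation}
 G^*\to\int_{Q^{\mathrm M}}^{Q_0}m(Q)\,dQ,\qquad
 R^*\to\max_{q\geq0}\,q\,m(Q^{\mathrm M}+q).
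\end{equation}
\end{corollary}
Both corollaries are proved in Section~\ref{subsec:corollaries}.
The first limit is the deadweight loss of monopoly, that is, the area between price and cost to the right of $Q^{\mathrm M}$.
The second is the area of the largest axis-parallel rectangle inside that region.

\section{Numerical examples}
\label{sec:numerical}
Table~\ref{tab} evaluates Eq.~\eqref{eq:linear}.
For comparison, it also shows the classical threshold $(N+1)^2/[(N+1)^2+4N]$ at which uncommitted firms can sustain collusion by reverting to the one-shot equilibrium \cite{Fri1971}.

\begin{table}[ht]
\centering
\caption{\textbf{Critical discount factors for linear demand and equal shares of the monopoly output.}}
\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$N$ & 2 & 3 & 4 & 5 & 10\\ \hline
Forcing by unrestricted strategies & 0.111 & 0.250 & 0.360 & 0.444 & 0.669\\
Forcing by aggregate strategies & 0.111 & 0.308 & 0.458 & 0.561 & 0.785\\
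Sustaining by reversion & 0.529 & 0.571 & 0.610 & 0.643 & 0.752\\ \hline
\end{tabular}
\end{table}

Consider the triopoly with $a=2$ and $b=c=1$ studied in \cite{UYI2025}.
For $\delta>4/13$, Theorem~\ref{thm:aggregate} gives a fair autocratic strategy against which every firm earns $1/12\approx0.083$ per round in every equilibrium.
The simulations in \cite{UYI2025} reached about $0.040$.
The two findings concern different opponents as well as different strategies, since the learners there compare only one-round payoffs.

\section{Discussion}
\label{sec:discussion}
Within our model, the number of firms is no absolute barrier to unilateral control.
One firm can select the monopoly outcome while keeping the protection of a fair autocratic strategy.
More firms only require more patience.
By Corollary~\ref{cor:large}, $N(1-\delta_{\mathrm{agg}})$ converges to the ratio of monopoly profit to deadweight loss.

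The results also separate duopoly from larger markets.
With one opponent, the two thresholds coincide.
With more, there is an interval of discount factors on which firm-level data allow collusion to be forced and total output does not.
The gap is not caused by a failure of detection, because total output reveals every unilateral deviation.
It arises because an aggregate strategy cannot favor one opponent over another.

Our constructions have limitations.
They need commitment and exact knowledge of demand, cost and $\delta$, and they are not memory-one strategies.
They are also unforgiving: under the strategy of Theorem~\ref{thm:aggregate}, any error in total output eventually ends collusion, although a small error does so only after a long time.
Finally, the theorems describe approximate equilibria and do not show that a given learning algorithm reaches one.
The thresholds under noisy prices, and for strategies that depend continuously on firm-level data, remain open.

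\section{Methods}
\label{sec:methods}
Below, $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$, uniformly over $\varepsilon$-equilibria.
We often use the fact that the continuation of an $\varepsilon$-equilibrium after any history is again an $\varepsilon$-equilibrium.

\subsection{Proof of Proposition \ref{prop:potential}}
\label{subsec:potential}
The margin is Lipschitz on bounded intervals, and
\begin{equation}
 \Phi_x'(Y)=m(x+Y)+\frac Yn\,m'(x+Y).
 \label{eq:Phiprime}
\end{equation}
When the opponents' total is $s$, the deviator earns $(Y/n+s-Y)m(x+s)$.
Subtract the derivative of this expression from $\Phi_x'(s)$ and integrate.
This shows that the right side of \eqref{eq:potential} exceeds the left side by
\begin{equation}
 \Big(1-\frac1n\Big)\int_Y^{Y'}(s-Y)\,|m'(x+s)|\,ds,
\end{equation}
which is nonnegative whether $Y'\geq Y$ or $Y'\leq Y$.
For $n=1$, the definitions of $G$ and $R$ coincide.
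For $n\geq2$, condition \eqref{eq:collusive} gives $m+y^*m'>0$ at the target, so a best reply differs from $y^*$.
The integral is then positive, because $m'<0$ near $x^*+Y^*$.
Hence $R^*<G^*$. \qed

\subsection{The one-shot game with a tax}
\label{subsec:oneshot}
For $x<Q_0$, define $\xi_x(Y):=-Ym'(x+Y)/m(x+Y)$ on $[0,Q_0-x)$.
The function $-m'/m$ is positive and nondecreasing on $[0,Q_0)$.
Therefore $\xi_x(Y)$ is nondecreasing in $x$, and it increases strictly and continuously from $0$ to $\infty$ in $Y$.
Let $\YN(x)$ solve $\xi_x(Y)=n$, and put $\YN(Q_0):=0$.

We have $\Phi_x'=m(1-\xi_x/n)$ where the margin is positive, and $\Phi_x'<0$ at all other $Y>0$.
Thus $\Phi_x'$ is positive below $\YN(x)$ and negative above it.
As the unique maximizer of $\Phi_x$, the point $\YN(x)$ is continuous in $x\in[0,Q_0]$.
We call $(x,Z)$ \emph{admissible} if $0\leq x<Q_0$ and $0<Z\leq\YN(x)$.
A collusive target has $\xi_{x^*}(Y^*)\leq1$, so $(x^*,Y^*)$ is admissible.

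The next lemma adapts the argument for uniqueness of correlated equilibrium in \cite{Ney1997,Ui2008}.
\begin{lemma}
\label{lem:unique}
Let $x\in[0,Q_0]$ and $Z\in[0,Q_0-x]$.
Let $h$ be continuously differentiable on $[0,n\xm]$, with
\begin{equation}
 (Z-Y)\big(\Phi_x'(Y)+h'(Y)\big)>0\qquad(Y\neq Z).
 \label{eq:peak}
\end{equation}
In the game $u_k(\bm y):=s_k(x,\bm y)+h(Y)$, the profile $y_k=Z/n$ is a Nash equilibrium.
Moreover,
\begin{equation}
 \omega(r):=\sup\Big\{\E_\mu\sum_k|y_k-Z/n| \ :\ \sum_k\reg_k(u,\mu)\leq r\Big\}
\end{equation}
tends to zero as $r\to0$.
For $h=0$ and $Z=\YN(x)$, the convergence is uniform in $x\in[0,Q_0]$.
\end{lemma}
\begin{proof}
By \eqref{eq:peak}, $Z$ maximizes $\Phi_x+h$, so the first claim follows from \eqref{eq:potential}.

Take lotteries whose total regrets tend to zero, and let $\mu$ be a weak limit point.
It suffices to show that $\mu$ is concentrated at $(Z/n,\dots,Z/n)$.
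Payoffs are continuous, so for every $\lambda\in(0,1)$,
\begin{equation}
 \E_\mu\sum_k\frac{u_k\big(y_k+\lambda(Z/n-y_k),y_{-k}\big)-u_k(\bm y)}{\lambda}\leq0.
\end{equation}
The integrand is bounded uniformly in $\lambda$.
Its lower limit as $\lambda\to0$ is at least
\begin{align}
 D(\bm y)&:=\sum_k\Big(\frac Zn-y_k\Big)\big(m+y_km'+h'\big)\nonumber\\
 &=(Z-Y)\big(\Phi_x'(Y)+h'(Y)\big)+|m'(x+Y)|\sum_k\Big(y_k-\frac Yn\Big)^2.
\end{align}
This is also true at the kink where $p=0$, since $s_k\geq-cy_k$ everywhere, with equality at the kink.
Fatou's lemma gives $\E_\mu D\leq0$.
By \eqref{eq:peak} and $m'(x+Z)<0$, the function $D$ is positive except at $(Z/n,\dots,Z/n)$, where it vanishes.
Hence $\mu$ is concentrated there.

For the uniform statement, let $x$ vary along the sequence too, pass to a convergent subsequence, and use the continuity of $\YN$.
\end{proof}

We now design $h$.
It is a common penalty based on aggregate performance, in the spirit of \cite{Hol1982}.
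\begin{lemma}
\label{lem:tax}
Let $(x,Z)$ be admissible.
There is $\Lambda<\infty$ such that, for every $\eta>0$, some continuously differentiable $h$ satisfies \eqref{eq:peak} and
\begin{equation}
 h(Z)=0,\qquad|h'|\leq\Lambda,\qquad-G(x,Z)-\eta\leq h\leq\eta.
 \label{eq:taxrange}
\end{equation}
If $\xi_x(Z)\leq1$, we can also require
\begin{equation}
 \pi_x(Y)+h(Y)\leq\pi_x(Z)+\eta\qquad\text{for all }Y.
 \label{eq:joint}
\end{equation}
\end{lemma}
\begin{proof}
For $\kappa\in(0,1]$, take a continuous function $\psi_\kappa$ with values in $[0,1]$ that vanishes on $(-\infty,Z-\kappa]$ and equals one on $[Z,\infty)$.
Put
\begin{equation}
 h_\kappa(Y):=-\int_Z^Y\psi_\kappa(s)\max\{\Phi_x'(s),0\}\,ds-\kappa(Y-Z)^2.
\end{equation}
The derivative $h_\kappa'$ is continuous and bounded independently of $\kappa$.
For $Y<Z$, we have $\Phi_x'+h_\kappa'=(1-\psi_\kappa)\Phi_x'+2\kappa(Z-Y)>0$.
For $Y>Z$, we have $\Phi_x'+h_\kappa'=\min\{\Phi_x',0\}-2\kappa(Y-Z)<0$.
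So \eqref{eq:peak} holds.

As $\kappa\to0$, $h_\kappa$ converges uniformly to the function $h_0$ that equals $0$ on $[0,Z]$, equals $\Phi_x(Z)-\Phi_x(Y)$ on $[Z,\YN(x)]$, and equals $-G(x,Z)$ afterwards.
This gives \eqref{eq:taxrange} for small $\kappa$.

Suppose that $\xi_x(Z)\leq1$.
On the three intervals, the derivative of $\pi_x+h_0$ is, respectively, $m(1-\xi_x)/n\geq0$, $-(1-1/n)m\leq0$, and $(m+Ym')/n\leq\Phi_x'/n\leq0$.
Thus $Z$ maximizes $\pi_x+h_0$, and \eqref{eq:joint} holds for small $\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aggregate}(b)}
An aggregate strategy can be discontinuous, so we first construct approximate equilibria against it.
We use a finite version of self-generation \cite{APS1990}.
\begin{lemma}
\label{lem:existence}
Against every aggregate strategy and for every $\varepsilon>0$, there is a pure $\varepsilon$-equilibrium with the following properties.
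It depends only on the history $H$ of the pairs $(x,Y)$.
At $H$, every opponent produces $Z(H)/n$ and has the same value $V(H)$.
The total $Z(H)$ maximizes
\begin{equation}
 Y\mapsto\E_{x\sim\sigma(H)}\left[\Phi_x(Y)+\delta V(H,x,Y)\right]
 \label{eq:objective}
\end{equation}
to within $\varepsilon$.
\end{lemma}
\begin{proof}
Fix $\gamma>0$ and a finite $\gamma$-dense set $\mathcal V\subset[-K,K]$.
Let $S$ assign a nonempty subset of $\mathcal V$ to every history of pairs $(x,Y)$.
Define $\mathcal F(S)(H)$ as the set of $v\in\mathcal V$ for which there are a selection $g(x,Y)\in S(H,x,Y)$ and a total $Z$ such that
\begin{itemize}
\item $Z$ maximizes $\E_x[\Phi_x(Y)+\delta g(x,Y)]$ to within $\gamma$, and
\item $|v-\E_x[\pi_x(Z)+\delta g(x,Z)]|\leq\gamma$.
\end{itemize}
This set is nonempty, and $\mathcal F$ is monotone under inclusion.

Consider the assignments $S$ with $\mathcal F(S)\subset S$.
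The constant assignment $\mathcal V$ is one of them.
So is the intersection of any chain of them, whose values are nonempty because $\mathcal V$ is finite.
By Zorn's lemma there is a minimal such $S$.
Since $\mathcal F(S)$ has the same property, $\mathcal F(S)=S$.

Give the empty history a label $v\in S(\emptyset)$.
Witnesses $Z$ and $g$ for this label specify the opponents' output and the labels of all successors.
Continue recursively.
The true values of the resulting behavior differ from the labels by at most $\gamma/(1-\delta)$.
Hence $Z(H)$ maximizes \eqref{eq:objective} to within $\gamma+2\gamma/(1-\delta)$, which is at most $\varepsilon$ for small $\gamma$.
By \eqref{eq:potential}, every regret is then at most $\varepsilon$.
\end{proof}

Suppose that an aggregate strategy forces the target.
Its first lottery does not depend on the opponents, so its first output is $x^*$ with certainty.
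Take the equilibria of Lemma~\ref{lem:existence}, and let $Z$ be the opponents' first total.
By \eqref{eq:objective} and \eqref{eq:IR},
\begin{equation}
 \Phi_{x^*}(Z)+\delta V(x^*,Z)\geq\max_Y\Phi_{x^*}(Y)-\frac{\varepsilon}{1-\delta}.
\end{equation}
As $\varepsilon\to0$, forcing gives $Z\to Y^*$ and, by dominated convergence, $V(x^*,Z)\to v^*$.
Therefore $\delta v^*\geq G^*$. \qed

\subsection{Closing the market}
Producing $Q_0$ forever leaves the opponents no profit, but it does not guarantee the ratio $\chi$.
We combine it with feedback on the accumulated value of $B$, as in \cite{Ued2026}, using the two actions found in \cite{UYI2025}.
The feedback starts only when the imbalance is so large that provoking it cannot pay.

\begin{lemma}
\label{lem:closing}
There is a deterministic aggregate strategy, called the \emph{closing strategy}, that guarantees the ratio $\chi$, admits a pure equilibrium, and gives $V_k(\emptyset)=o(1)$ for every $k$.
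\end{lemma}
\begin{proof}
Put $\overline x:=\chi Q_0/(\chi+n)$.
Then
\begin{equation}
 B(\overline x,Y)=\frac\chi n\,(Q_0-\overline x-Y)\,m(\overline x+Y)\geq0
\end{equation}
for all $Y$.
If $\chi\leq1$, we also have $B(\xm,Y)\leq0$ for all $Y$.

Let $A$ be the sum of $B$ over the rounds played since the strategy started.
Firm $0$ produces $f(A)$, where $f$ equals $\overline x$ for $A\leq-W-1$, equals $Q_0$ for $|A|\leq W$, equals $\xm$ for $A\geq W+1$, and interpolates linearly in between.
Then $A\geq-W-1-\max|B|$ always, and $A\leq W+1+\max|B|$ if $\chi\leq1$.
So the ratio is guaranteed for any $W>0$.

\emph{Values.}
While $|A|\leq W$, the opponents jointly lose $\ell:=Y|m(Q_0+Y)|$ in a round.
In such a round, $|B|$ is at most a constant times $|m(Q_0+Y)|$, which is at most a constant times $Y$.
Hence $B^2\leq C\ell$, with $C$ independent of $W$.
If $|A|$ first exceeds $W$ after round $T$, the Cauchy--Schwarz inequality gives
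\begin{equation}
 W^2\leq\Big(\sum_{t\leq T}\delta^{T-t}\Big)\Big(\sum_{t\leq T}\delta^{t-T}B_t^2\Big)\leq\frac{C}{1-\delta}\sum_{t\leq T}\delta^{t-T}\ell_t.
\end{equation}
Valued at round $T$, the opponents' losses so far are thus at least $(1-\delta)W^2/C$, and their later gains are at most $nK$.
Choose $W$ so that the first amount exceeds the second.
Their total discounted payoff is then nonpositive on every play.
Together with \eqref{eq:IR}, this gives $|V_k(\emptyset)|\leq n\varepsilon/(1-\delta)$.

\emph{Existence.}
We pass to the limit in Lemma~\ref{lem:existence}, in the manner of \cite{Bor1991}.
Consider the rule $f$ started from an arbitrary account.
Let $\Gamma$ be the set of limits $(A,v)$ of sequences $(A_i,v_i)$ in which $v_i$ is the value, at initial account $A_i$, of a pure symmetric $\varepsilon_i$-equilibrium depending only on past pairs $(x,Y)$, and $\varepsilon_i\to0$.
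By Lemma~\ref{lem:existence}, every $A$ occurs in some pair in $\Gamma$.

Given $(A,v)\in\Gamma$, take a subsequence along which the first outputs converge to some $y$ and the next values converge to some $g(ny)$.
For each $y'\neq y$, take a further subsequence along which the values after a deviation to $y'$ converge.
Call the limit $g(Y')$, where $Y'=(n-1)y+y'$.
Since $f$ and $B$ are continuous, $(A+B(f(A),Y),g(Y))\in\Gamma$ wherever $g$ has been defined.
Extend $g$ to all totals so that this remains true.
Taking limits in the equilibrium conditions gives
\begin{equation}
 v=\pi_{f(A)}(ny)+\delta g(ny)\geq y'\,m(f(A)+Y')+\delta g(Y')\qquad\text{for all }y'.
\end{equation}
Apply this decomposition recursively, starting from a pair $(0,v)\in\Gamma$.
The assigned values are bounded, so they are the true values of the resulting behavior.
That behavior is a pure equilibrium.
\end{proof}

\subsection{Paying a prescribed amount}
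Fix a class of strategies, either the aggregate ones or all of them.
We call a set $I\subset[0,\infty)$ \emph{payable} if the class contains deterministic strategies $\sigma_v$ $(v\in I)$ with three properties:
\begin{enumerate}
\item[(i)] For some $L$ independent of $v$, each $\sigma_v$ starts the closing strategy within $L$ rounds on every play.
\item[(ii)] Each $\sigma_v$ admits a pure equilibrium.
\item[(iii)] Against $\sigma_v$, we have $V_k(\emptyset)=v+o(1)$ for all $k$, uniformly in $v\in I$.
\end{enumerate}
Subsets and finite unions of payable sets are payable.
The next lemma lets us use small promises to enforce mild collusion, and the resulting profit to support larger promises.

\begin{lemma}
\label{lem:pay}
\begin{enumerate}
\item[(a)] For some $v_0>0$, the interval $[0,v_0]$ is payable by aggregate strategies.
\item[(b)] Let $\Psi$ be $G$ or $R$, and let the collusive target satisfy $\Psi(x^*,Y^*)<\delta v^*$.
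Suppose that the class has the following \emph{extension property}: if $[0,U]$ is payable and $(x,Z)$ is admissible, then every compact subset of
\begin{equation}
 \big(\pi_x(Z)+\Psi(x,Z),\ \pi_x(Z)+\delta U\big)
 \label{eq:extension}
\end{equation}
is payable.
Then $[0,U]$ is payable for some $U>v^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Produce $x\in[0,Q_0]$ once, and then close the market.
By Lemmas~\ref{lem:unique} and \ref{lem:closing}, a pure equilibrium exists, and every opponent has value $\pi_x(\YN(x))+o(1)$, uniformly in $x$.
The function $\pi_x(\YN(x))$ is continuous, positive for $x<Q_0$, and zero at $Q_0$.
Its range therefore contains an interval $[0,v_0]$.

(b) Put $\lambda:=\delta/(1-\delta)$, and call an admissible pair \emph{good} if $\Psi(x,Z)<\lambda\pi_x(Z)$.
The target is good by assumption.
The pairs $(x,\YN(x))$ with $x^*\leq x<Q_0$ are good because $\Psi$ vanishes there.
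For $x$ slightly below $x^*$, the pair $(x,Y^*)$ is admissible by the monotonicity of $\xi$, and good by continuity.
It also has $\pi_x(Y^*)>\pi^*$.

We claim that $(x^*,Z)$ is good for all $Z\in[Y^*,\YN(x^*)]$.
If $\Psi=G$, the derivative of $\lambda\pi_{x^*}(Z)-G(x^*,Z)$ is
\begin{equation}
 \frac{m(x^*+Z)}{n}\big[n+\lambda-(1+\lambda)\xi_{x^*}(Z)\big].
\end{equation}
It changes sign at most once, from positive to negative.
The function is positive at both endpoints, so it is positive between them.
If $\Psi=R$, put $y=Z/n$.
Since $\xi_{x^*}(Z)\leq n$ and $-m'/m$ is nondecreasing, a deviator's profit is nondecreasing in its output on $[0,y]$.
Thus
\begin{equation}
 1+\frac{R(x^*,Z)}{\pi_{x^*}(Z)}=\max_{r\geq0}\Big(1+\frac ry\Big)\frac{\max\{m(x^*+Z+r),0\}}{m(x^*+Z)}.
\end{equation}
For each $r$, both factors are nonincreasing in $Z$, the second by log-concavity.
This proves the claim.

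The good pairs listed above form a connected set.
For each of them, the interval
\begin{equation}
 J(x,Z):=\Big(\pi_x(Z)+\Psi(x,Z),\ \frac{\pi_x(Z)}{1-\delta}\Big)
\end{equation}
is nonempty, and its midpoint varies continuously.
The union of these intervals is therefore an interval.
It contains arbitrarily small positive numbers (take $x$ near $Q_0$) and a number above $v^*$ (take $x<x^*$).
Hence it contains $(0,v^*]$.

Let $\overline U\geq v_0$ be the supremum of the $U$ for which $[0,U]$ is payable.
If $\overline U\leq v^*$, then $\overline U\in J(x,Z)$ for some good pair, which means
\begin{equation}
 \pi_x(Z)+\Psi(x,Z)<\overline U<\pi_x(Z)+\delta\overline U.
\end{equation}
For $U<\overline U$ close to $\overline U$, the interval \eqref{eq:extension} then contains $\overline U$.
So a neighborhood of $\overline U$ is payable, contrary to the definition of $\overline U$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aggregate}(a)}
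\label{subsec:sufficiency}
\paragraph{Settlements.}
We first check the extension property for aggregate strategies and $\Psi=G$.
Let $v$ range over a compact subset of \eqref{eq:extension}.
Take $h$ from Lemma~\ref{lem:tax}, with $\eta$ so small that
\begin{equation}
 v':=\frac{v-\pi_x(Z)+h(Y)}{\delta}\in[0,U]
\end{equation}
for all such $v$ and all $Y$.
Let firm $0$ produce $x$ once and then follow $\sigma_{v'}$.
The payoffs in the first round are $w_k=s_k+h(Y)+v-\pi_x(Z)+o(1)$.
Lemma~\ref{lem:unique} gives $V_k(\emptyset)=v+o(1)$, uniformly in $v$.
It also shows that producing $Z/n$, followed by the pure equilibria against $\sigma_{v'}$, is an equilibrium.
This proves the extension property.
By Lemma~\ref{lem:pay}, we may fix $U>v^*$ and aggregate strategies $\sigma_v$ that pay $[0,U]$.

\paragraph{The strategy.}
Let $\Lambda$ be given by Lemma~\ref{lem:tax} at $(x^*,Y^*)$.
Choose $\zeta,\eta_1>0$ such that
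\begin{equation}
 G^*+\eta_1+\Lambda\zeta\leq\delta v^*,\qquad\eta_1+\Lambda\zeta\leq\delta(U-v^*).
 \label{eq:slack}
\end{equation}
For numbers $\eta_1\geq\eta_2\geq\dots>0$, let $h_t$ be given by Lemma~\ref{lem:tax} with $\eta=\eta_t$, including \eqref{eq:joint}.
Put $u_k^t(\bm y):=s_k(x^*,\bm y)+h_t(Y)$, and let $\omega_t$ be the corresponding function in Lemma~\ref{lem:unique}.
Let $C_0$ be a Lipschitz constant of $\sum_ku_k^t$ in the $\ell^1$ norm, valid for all $t$, and define
\begin{equation}
 F_t(r):=r+C_0\,\omega_t(r).
\end{equation}
The function $F_t$ depends only on $h_t$ and tends to zero with $r$.
We can therefore choose $\eta_s$, and then $h_s$, successively for $s=2,3,\dots$ so that
\begin{equation}
 F_t\circ F_{t+1}\circ\dots\circ F_{s-1}\Big(\frac{2n\eta_s}{1-\delta}\Big)\leq\frac1s\qquad\text{for all }t<s.
 \label{eq:fast}
\end{equation}

Firm $0$ starts in the \emph{collusive phase}, with an account $z_1=0$ and a clock $d_1=0$.
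In round $t$ of this phase it produces $x^*$, observes $Y$, and sets
\begin{equation}
 z_{t+1}:=\frac{z_t+h_t(Y)}{\delta},\qquad d_{t+1}:=\frac{d_t+|Y-Y^*|}{\delta}.
\end{equation}
If $d_{t+1}\leq\zeta$, the phase continues.
Otherwise firm $0$ switches permanently to the settlement $\sigma_{v^*+z_{t+1}}$.
During the phase we have $|z_t|\leq\Lambda d_t\leq\Lambda\zeta$.
Thus \eqref{eq:taxrange} and \eqref{eq:slack} give $v^*+z_{t+1}\in[0,U]$, and the strategy is well defined.

\paragraph{The ratio is guaranteed.}
Over the collusive phase, apart from its last round if it has one, the sum of $|Y-Y^*|$ is at most $\zeta$.
Since $B$ is Lipschitz and $B(x^*,Y^*)=0$, the sum of $|B|$ over this phase is uniformly bounded.
At most $L$ further rounds precede the closing strategy, which guarantees the ratio.

\paragraph{An equilibrium exists.}
Let $\mathcal H_t$ be the set of histories at the start of round $t$ whose earlier rounds all belong to the collusive phase.
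At $H\in\mathcal H_t$, either the phase continues or a settlement is just starting.
Define the \emph{error}
\begin{equation}
 e_k(H):=V_k(H)-v^*-z_t,
\end{equation}
which is bounded uniformly in $t$ and $H$.
If the phase continues at $H$, and $H'\in\mathcal H_{t+1}$ is the successor after $\bm y$, then
\begin{align}
 w_k^H(\bm y)&=u_k^t(\bm y)+\delta e_k(H')+(v^*+z_t-\pi^*),\label{eq:w}\\
 e_k(H)&=\E_{\mu_H}\big[u_k^t(\bm y)-\pi^*+\delta e_k(H')\big].\label{eq:e}
\end{align}
Let the opponents produce $y^*$ throughout the collusive phase and follow a pure equilibrium in each settlement.
The errors vanish at the start of a settlement, and \eqref{eq:e} reads $e_k(H)=\delta e_k(H')$.
So all errors vanish.
By \eqref{eq:w} and Lemma~\ref{lem:unique}, this behavior is an equilibrium.

It remains to control all $\varepsilon$-equilibria.
In the following three steps, $o(1)$ may depend on $t$, but is uniform over the histories concerned.

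\paragraph{Step 1: errors are small once the clock has started.}
We claim that, for every $t$ and $\theta>0$,
\begin{equation}
 e_k(H)=o(1)\qquad\text{for }H\in\mathcal H_t\text{ with }d_t\geq\theta.
 \label{eq:step1}
\end{equation}
We prove this for $d_t>\delta^i\zeta$, for all $t$, by induction on $i$.
At the start of a settlement, and in particular for $i=0$, it is property (iii).
If $d_t>\delta^{i+1}\zeta$ and the phase continues, every successor has $d_{t+1}>\delta^i\zeta$.
The induction hypothesis and \eqref{eq:w} then give $\reg_k(u^t,\mu_H)=o(1)$.
By Lemma~\ref{lem:unique}, $\E_{\mu_H}u_k^t=\pi^*+o(1)$, and \eqref{eq:e} completes the induction.

\paragraph{Step 2: regrets are bounded by future errors.}
Define
\begin{equation}
 M_t:=\max\Big\{0,\ \limsup_{\varepsilon\to0}\ \sup\sum_ke_k(H)\Big\},
\end{equation}
where the supremum is over all $\varepsilon$-equilibria and all $H\in\mathcal H_t$.
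We claim that, whenever the phase continues at $H\in\mathcal H_t$,
\begin{equation}
 \sum_k\reg_k(u^t,\mu_H)\leq\delta M_{t+1}+o(1).
 \label{eq:step2}
\end{equation}
The idea is that an opponent can start the clock at negligible cost by perturbing its output.

Fix $k$, a deviation $\varphi$, and an integer $q\geq1$.
The deviations
\begin{equation}
 \varphi_i:=\Big(1-\frac1q\Big)\varphi+\frac{i\,\xm}{q^2}\qquad(i=1,\dots,q)
\end{equation}
are feasible and differ from $\varphi$ by at most $\xm/q$.
For each $\bm y$, at most one of the $q$ resulting totals lies at distance less than $\theta:=\xm/(2q^2)$ from $Y^*$.
After each of the others, \eqref{eq:step1} applies to the successor.
Average the $\varepsilon$-equilibrium inequalities for $\varphi_1,\dots,\varphi_q$.
By \eqref{eq:w}, the Lipschitz continuity of $u^t$, and the boundedness of the errors, we obtain
\begin{equation}
 \E_{\mu_H}\big[u_k^t(\varphi(y_k),y_{-k})-u_k^t(\bm y)\big]\leq\delta\,\E_{\mu_H}e_k(H')+\frac Cq+o(1).
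\end{equation}
Here $C$ is a constant, and the $o(1)$ term depends on $q$ but not on $\varphi$ or $H$.
Take the supremum over $\varphi$ and sum over $k$.
Since $q$ is arbitrary, \eqref{eq:step2} follows.

\paragraph{Step 3: every $M_t$ is zero.}
By \eqref{eq:joint}, $\sum_k(u_k^t-\pi^*)\leq n\eta_t$ at every profile.
Hence \eqref{eq:e} gives $M_t\leq n\eta_t+\delta M_{t+1}$.
The $M_t$ are bounded and the $\eta_t$ are nonincreasing, so
\begin{equation}
 M_s\leq\frac{n\eta_s}{1-\delta}\qquad\text{for all }s.
 \label{eq:apriori}
\end{equation}
Now suppose that $M_{t+1}<r$.
For small $\varepsilon$, the total regret in \eqref{eq:step2} is at most $r$.
Summing \eqref{eq:e} over $k$ then gives
\begin{equation}
 M_t\leq C_0\,\omega_t(r)+\delta M_{t+1}<F_t(r).
\end{equation}
Start from \eqref{eq:apriori} at a round $s>t$ and apply this implication backwards.
By \eqref{eq:fast}, $M_t\leq1/s$.
Since $s$ is arbitrary, $M_t=0$.

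Equation \eqref{eq:step2} and Lemma~\ref{lem:unique} now give $\E_{\mu_H}\sum_k|y_k-y^*|=o(1)$ whenever the phase continues at $H\in\mathcal H_t$.
By induction on $t$, the collusive phase includes round $t$ with probability $1-o(1)$, and the clock $d_{t+1}$ tends to zero in probability.
Thus the strategy forces the target. \qed

\subsection{Proof of Theorem \ref{thm:general}}
\label{subsec:general}
For (b), suppose that some strategy forces the target.
Then $V_k(\emptyset)=v^*+o(1)$.
By \eqref{eq:IR}, deviating in the first round to a best reply against the target yields at least $\pi^*+R^*-o(1)$.
Hence $\delta v^*=v^*-\pi^*\geq R^*$.
The rest of this subsection proves (a).

\paragraph{Prizes.}
Take $v_0$ and the strategies $\sigma_v$ from Lemma~\ref{lem:pay}(a).
Put $\tau:=\delta v_0/(n\xm)$.
Choose $x_0\in[0,Q_0)$ with $m(x_0)\leq\tau/2$, and let $\alpha:=\max_yy\,m(x_0+y)>0$.
The strategy $\rho_k$ produces $x_0$ once, and then follows $\sigma_v$ with
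\begin{equation}
 v=v_0-\frac\tau\delta\sum_{l\neq k}y_l\in[0,v_0].
\end{equation}
An opponent $l\neq k$ gains at least $\tau y_l/2-o(1)$ by replacing $y_l$ with zero, so $\E y_l=o(1)$.
It follows that
\begin{equation}
 V_k(\emptyset)=\delta v_0+\alpha+o(1),\qquad V_l(\emptyset)=\delta v_0+o(1)\quad(l\neq k).
 \label{eq:prize}
\end{equation}
There is a pure equilibrium in which $k$ first produces a best reply to $x_0$ and the others produce zero.

\paragraph{Tests.}
Give an output the \emph{label} $i\geq1$ if it is rational and its reduced denominator is a positive power of the $i$th prime.
Give all other outputs the label $0$.
The outputs with any given label are dense.

In a \emph{test} at $(x,y)$ with tolerance $\kappa\geq0$, firm $0$ produces $x$, and opponent $k$ is called a \emph{deviator} if $y_k\neq y$.
Firm $0$ then proceeds as follows.
\begin{itemize}
\item If there is no deviator, it follows a given strategy $\sigma'$.
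\item If $k$ is the only deviator and $|y_k-y|\leq\kappa$, it follows $\sigma_{v_1}$, for a given payable amount $v_1$.
\item If $k$ is the only deviator and $|y_k-y|>\kappa$, it closes the market.
\item If there are several deviators, it follows $\rho_k$ for the deviator $k$ with the highest label, with ties broken by index.
\end{itemize}

We claim that the probability of several deviators is $o(1)$, uniformly in $\sigma'$.
Let opponent $k$ replace each output $y_k\neq y$ by an output with label $i$ within distance $1/i$ of $y_k$.
Choose the replacement to differ from $y$, and to be within $\kappa$ of $y$ exactly when $y_k$ is.
This changes nothing when $k$ is not a deviator.
It does not change the continuation strategy of firm $0$ when $k$ is the only deviator, and in that case the continuation value is determined up to $o(1)$.
Let $i\to\infty$.
By \eqref{eq:prize}, the regret of $k$ is at least $\delta\alpha P_k-o(1)$, where $P_k$ is the probability that $k$ is one of several deviators and does not win the prize.
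Whenever there are several deviators, at least one of them does not win.
The claim follows by summing over $k$.

\paragraph{Settlements.}
We check the extension property for $\Psi=R$.
For $v$ in a compact subset of \eqref{eq:extension}, use a test at $(x,Z/n)$ with $\kappa=0$ and $\sigma'=\sigma_{(v-\pi_x(Z))/\delta}$.
A sole deviator gains at least $v-\pi_x(Z)-R(x,Z)-o(1)$ by returning to $Z/n$, and this gain is bounded away from zero.
Together with the claim above, this shows that deviations have probability $o(1)$.
Hence $V_k(\emptyset)=v+o(1)$, uniformly in $v$.
Producing $Z/n$, followed by pure equilibria of the continuations, is an equilibrium.
By Lemma~\ref{lem:pay}, $[0,v^*]$ is payable.

\paragraph{The strategy.}
Choose $v_1$ with $R^*/\delta<v_1<v^*$, and put $\beta:=\pi^*-(1-\delta)v_1>0$.
Let $C$ be a Lipschitz constant of the payoffs $s_k$, and choose $\kappa\in(0,y^*)$ with
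\begin{equation}
 C\kappa<\delta v_1-R^*,\qquad2C\kappa<\delta\beta.
\end{equation}
Firm $0$ repeats the test at $(x^*,y^*)$, with tolerance $\kappa$ and amount $v_1$, for as long as there is no deviator.

Rounds without a deviator have $B=0$, and the market closes within a bounded number of rounds after a deviation.
So the ratio is guaranteed.
Producing $y^*$ in these tests, and following pure equilibria afterwards, is an equilibrium.
Indeed, a deviation beyond the tolerance gains at most $R^*-\delta v^*<0$.
A deviation within it gains at most $C\kappa-\delta(v^*-v_1)<0$, since $v^*-v_1\geq\beta$.

Now take any $\varepsilon$-equilibrium and any history with no deviation so far.
All the following estimates are uniform over these histories.
Several deviators occur with probability $o(1)$.
A sole deviator beyond the tolerance gains at least $\delta v_1-R^*-C\kappa-o(1)$ by producing $y^*-\kappa$ instead.
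Hence this event also has probability $o(1)$.

Let $\underline V$ be the infimum of $V_k$ over all $k$ and all histories with no deviation.
The preceding estimates give
\begin{equation}
 \underline V\geq\pi^*-C\kappa+\delta\min\{v_1,\underline V\}-o(1).
\end{equation}
Since $\beta>C\kappa$, this rules out $\underline V<v_1$ for small $\varepsilon$.
Therefore $\underline V\geq v_1+\beta-C\kappa-o(1)$.
A sole deviator within the tolerance thus gains at least $\delta\beta-2C\kappa-o(1)$ by returning to $y^*$.
So the probability of any deviation is $o(1)$ in each round, and the strategy forces the target. \qed

\subsection{Proof of Corollaries \ref{cor:linear} and \ref{cor:large}}
\label{subsec:corollaries}
For linear demand, measure outputs in units of $(a-c)/b$ and payoffs in units of $(a-c)^2/b$.
Then $m(Q)=1-Q$ wherever the price is positive.
At the target, $y^*=1/[2(n+\chi)]$ and $\pi^*=y^*/2$.
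Both $\Phi_{x^*}$ and the profit of a deviator have slope $1/2-y^*$ there.
Their second derivatives are $-N/n$ and $-2$, and both attain their maxima where the margin is positive.
Hence
\begin{equation}
 G^*=\frac{n}{2N}\Big(\frac12-y^*\Big)^2,\qquad R^*=\frac14\Big(\frac12-y^*\Big)^2.
\end{equation}
Substituting $y^*$ proves Corollary~\ref{cor:linear}.

For Corollary~\ref{cor:large}, we have $x^*=y^*=Q^{\mathrm M}/N\to0$, $Y^*\to Q^{\mathrm M}$, and $\pi^*\to0$.
On $[0,Q_0]$, which contains its maximizer, $\Phi_{x^*}(Y)$ converges uniformly to $\int_0^Ym(Q)\,dQ$.
This limit is largest at $Y=Q_0$, which gives the limit of $G^*$.
The profit of a deviator producing $q\in[0,\xm]$ converges uniformly to $q\,m(Q^{\mathrm M}+q)$, which gives the limit of $R^*$. \qed

\begin{thebibliography}{99}

\bibitem{Fri1971}
Friedman JW.
A non-cooperative equilibrium for supergames.
Review of Economic Studies. 1971;38(1):1--12.

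\bibitem{Abr1986}
Abreu D.
Extremal equilibria of oligopolistic supergames.
Journal of Economic Theory. 1986;39(1):191--225.

\bibitem{PreDys2012}
Press WH, Dyson FJ.
Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent.
Proceedings of the National Academy of Sciences. 2012;109(26):10409--10413.

\bibitem{HWTN2014}
Hilbe C, Wu B, Traulsen A, Nowak MA.
Cooperation and control in multiplayer social dilemmas.
Proceedings of the National Academy of Sciences. 2014;111(46):16425--16430.

\bibitem{McAHau2016}
McAvoy A, Hauert C.
Autocratic strategies for iterated games with arbitrary action spaces.
Proceedings of the National Academy of Sciences. 2016;113(13):3573--3578.

\bibitem{DimMcA2025}
Dimou N, McAvoy A.
Expectation-enforcing strategies for repeated games.
arXiv:2511.19828; 2025.

\bibitem{Ued2026}
Ueda M.
Feedback autocratic strategies in stochastic games.
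arXiv:2610.36683; 2026.

\bibitem{UYI2025}
Ueda M, Yagi S, Ichinose G.
Autocratic strategies in Cournot oligopoly game.
arXiv:2506.16038; 2025.

\bibitem{LiHao2019}
Li K, Hao D.
Cooperation enforcement and collusion resistance in repeated public goods games.
In: Proceedings of the AAAI Conference on Artificial Intelligence. vol.~33; 2019. p. 2085--2092.

\bibitem{XPS2011}
Xiao Y, Park J, van der Schaar M.
Repeated games with intervention: Theory and applications in communications.
arXiv:1111.2456; 2011.

\bibitem{ACKRZ2024}
Arunachaleswaran ER, Collina N, Kannan S, Roth A, Ziani J.
Algorithmic collusion without threats.
arXiv:2409.03956; 2024.

\bibitem{Mas1999}
Maskin E.
Nash equilibrium and welfare optimality.
Review of Economic Studies. 1999;66(1):23--38.

\bibitem{Seg2003}
Segal I.
Coordination and discrimination in contracting with externalities: Divide and conquer?
Journal of Economic Theory. 2003;113(2):147--181.

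\bibitem{Win2004}
Winter E.
Incentives and discrimination.
American Economic Review. 2004;94(3):764--773.

\bibitem{BerVar1985}
Bergstrom TC, Varian HR.
Two remarks on Cournot equilibria.
Economics Letters. 1985;19(1):5--8.

\bibitem{Sla1994}
Slade ME.
What does an oligopoly maximize?
Journal of Industrial Economics. 1994;42(1):45--61.

\bibitem{Ney1997}
Neyman A.
Correlated equilibrium and potential games.
International Journal of Game Theory. 1997;26(2):223--227.

\bibitem{Ui2008}
Ui T.
Correlated equilibrium and concave games.
International Journal of Game Theory. 2008;37(1):1--13.

\bibitem{Hol1982}
Holmstr\"om B.
Moral hazard in teams.
Bell Journal of Economics. 1982;13(2):324--340.

\bibitem{APS1990}
Abreu D, Pearce D, Stacchetti E.
Toward a theory of discounted repeated games with imperfect monitoring.
Econometrica. 1990;58(5):1041--1063.

\bibitem{Bor1991}
B\"orgers T.
Upper hemicontinuity of the correspondence of subgame-perfect equilibrium outcomes.
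Journal of Mathematical Economics. 1991;20(1):89--106.

\end{thebibliography}

\end{document}
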